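# Adaptive Moment Stabilization of Stochastic Strict-Feedback Systems with Unknown Nonlinear Functions: An Exact Criterion on the Growth Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, moment stabilization is studied for stochastic strict-feedback systems of order $n$ with known control directions. The drift, diffusion, gain and inverse gain of the $i$th equation are unknown, and are bounded by an unknown power of a known envelope $\rho_i$. It is proved that every plant in this class admits a control with bounded state and input moments if and only if
$$\int_1^\infty r^{-2}\log(\rho_n^a\circ\cdots\circ\rho_2^a)(r)\,\mathrm dr<\infty\quad\text{for every power }a\ge1 .$$
Under this condition, one smooth feedback bounds all moments for the whole class. If the drift and diffusion vanish at the origin, a smooth controller with one convergent adaptive parameter drives the state and input to zero, almost surely and in all moments. If the condition fails, the class contains a smooth plant for which every input that prevents explosion has infinite expected $L^1$ norm on every interval $[0,T]$, whenever $x_1(0)\ne0$. For polynomial classes with superlinear noise and gains bounded above and below, the best tail exponent that can be guaranteed for the input is also determined.

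## 1. Introduction

Backstepping is the standard design method for stochastic systems in strict-feedback form. Using a quartic Lyapunov function, Deng and Krstić [2] obtained global stabilization in probability for known smooth nonlinearities that vanish at the origin, with no growth condition. Pan and Başar [3] treated a risk-sensitive cost, and noise of unknown covariance was handled in [4].

Much later work concerns unknown nonlinear functions. Chen, Gui, Guan, Wang and Zhou [1] combined neural networks with adaptive bounding for plants with state-dependent gains, unknown parameters, unknown functions and disturbances. They sought global boundedness of all signals, almost sure regulation and convergent estimates. Their Lyapunov inequality contains a positive constant and uses an approximation on a compact set, so it does not establish these global properties. Their model also raises a more basic question, since its motivating example mixes multiplicative noise with exponential nonlinearities. For which classes of such plants can any controller keep the signals bounded in mean square, or even in mean?

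The usual analysis does not answer this question. It bounds moments of the backstepping errors, whereas the physical states and the input are nonlinear functions of those errors. Mean-square results in the original coordinates are known under growth restrictions, such as the linear growth in [5]. In the negative direction, [6] shows that sampling a stabilizing feedback can cause explosion, but this concerns a restricted class of inputs. We know of no earlier necessary and sufficient growth condition for moment stabilization of strict-feedback systems.

Three results are proved.

(i) An integral condition on the growth envelopes suffices for global boundedness of all moments. For vanishing drift and diffusion, it also gives almost sure regulation, convergence of all moments and a convergent estimate (Theorem 1). The controller uses only the envelopes and the control directions. Polynomial growth of unknown degree is covered in every order.

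(ii) The condition is necessary for the class, even if the plant is known, all nonanticipating inputs are allowed, and only a first moment on a short interval is required (Theorem 2). In particular, an analytic third-order plant can be globally stabilizable in probability and yet not be stabilizable in mean square, even locally.

(iii) Suppose that the diffusions have degree at most $d\ge2$, the drifts have degree at most $q=2d-1$, and the gains are bounded above and below. Then the optimal stretched-exponential tail exponent of the input over this class is $(q-1)/(q^n-1)$. It can be approached but not attained (Theorem 3).

The design builds on the quartic function of [2], the exponential weighting behind [3], and domination with one adaptive parameter as in [7]. The closest antecedent of the lower bound is due to Scheutzow and von Weizsäcker [8]. They showed, for convex $\Phi$, that $\Phi$-integrability of a logarithmic derivative forces quasi-invariance exactly when $\int^\infty r^{-2}\log\Phi(r)\,\mathrm dr=\infty$. Related positivity results for diffusion densities appear in [9]. Lemma 4 below is a quantitative finite-horizon counterpart for arbitrary adapted controls.

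## 2. Problem formulation and preliminaries

### 2.1. Plant dynamics

The plants under study are
$$\mathrm dx_i=\big(g_i(x,t)x_{i+1}+f_i(x,t)\big)\mathrm dt+\phi_i^T(x,t)\,\mathrm d\omega,\qquad 1\le i\le n,\tag{1}$$
where $x_{n+1}:=u$ is the input, $\omega$ is a standard Wiener process, and $x(0)\in\mathbb R^n$ is deterministic. The coefficients are continuous, and are locally Lipschitz in $x$ uniformly on bounded time intervals. Write $\bar x_i=[x_1,\dots,x_i]^T$, so that $\bar x_{n+1}$ consists of the state and the input.

An *envelope* is a nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(r)\ge2+r$. The symbol $\rho^a$ denotes a pointwise power. Envelopes $\rho_1,\dots,\rho_n$ are fixed and known.

**Assumption 1.** For an unknown integer $a\ge1$ and some $\delta\in\{0,1\}$,
$$\rho_i^{-a}(|\bar x_i|)\le g_i\le\rho_i^{a}(|\bar x_i|),\qquad |f_i|+|\phi_i|\le(\delta+|\bar x_i|)\,\rho_i^a(|\bar x_i|)\tag{2}$$
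for all $i,x,t$.

Let $\Sigma$ be the class of these plants, and let $\Sigma_0$ be the subclass with $\delta=0$.

**Remark 1.** Since $\rho_i\ge2$, unknown constant factors are absorbed by $a$. Thus $f_i$ may contain the parametric term, the unknown function and the disturbance of [1]. Gains of known negative sign are reduced to (2) by changing signs of the variables. Every smooth time-invariant strict-feedback plant with $g_i>0$ lies in $\Sigma$ for some envelopes. It lies in $\Sigma_0$ for some envelopes if also $f_i(0)=0$ and $\phi_i(0)=0$.

**Definition 1.** An input is *admissible* if it is progressively measurable, its paths are almost surely locally integrable, and (1) has a continuous adapted solution on $[0,\infty)$. Any filtration for which $\omega$ is a Wiener process is allowed.

This includes all non-explosive static, dynamic, discontinuous and randomized feedbacks, with or without knowledge of the plant.

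**Definition 2.** Fix $2\le m\le n+1$. Put $\Theta_a=\rho_{m-1}^a\circ\cdots\circ\rho_2^a$, with $\Theta_a(r)=r$ when $m=2$. Condition $(C_m)$ is
$$\int_1^\infty\frac{\log\Theta_a(r)}{r^2}\,\mathrm dr<\infty\qquad\text{for all }a=1,2,\dots$$

It will be shown that $(C_m)$ governs the moments of $\bar x_m$. The choice $m=n$ concerns the state, and $m=n+1$ concerns the state and the input. Condition $(C_2)$ always holds, and $\rho_1$ is never restricted.

Below, $L$ is the closed-loop generator. The positive constants $c,C,N$ may change from line to line. In the Lyapunov estimates they depend on the plant only through $a$.

### 2.2. Construction of the gain functions

Throughout this subsection, $(C_m)$ is assumed.

**Lemma 1.** *If $w_1,w_2,\dots$ are nonnegative integrable functions on $[1,\infty)$, there is a nondecreasing unbounded $A:[1,\infty)\to\{1,2,\dots\}$ with $\int_1^\infty w_{A(r)}(r)\,\mathrm dr<\infty$.*

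*Proof.* Let $r_1=1$. For $j\ge2$, choose $r_j\ge r_{j-1}+1$ with $\int_{r_j}^\infty w_j\le2^{-j}$. Set $A=j$ on $[r_j,r_{j+1})$. ∎

The case $w_j=jw$ shows that an integrable $w\ge0$ remains integrable after multiplication by some nondecreasing unbounded function.

Apply Lemma 1 to $w_j(r)=r^{-2}\log\Theta_j(r)$, and define on $[1,\infty)$
$$P_2(r)=r,\qquad P_{i+1}(r)=\rho_i(P_i(r))^{A(r)},\quad 2\le i\le n.\tag{3}$$
These functions are nondecreasing. Since $P_m(r)=\Theta_{A(r)}(r)$, the function $r^{-2}\log P_m(r)$ is integrable.

**Lemma 2.** *There is an increasing homeomorphism $Q$ of $[1,\infty)$ such that $Q(H)/\sqrt H$ is nondecreasing and*
$$\int_1^\infty\frac{\mathrm dH}{Q(H)}<\infty,\qquad \log P_m(2Q(H))=o(H)\quad(H\to\infty).\tag{4}$$

*Proof.* Choose a nondecreasing unbounded $\lambda\ge1$ such that $h(r)=\lambda(r)\log P_m(2r)$ satisfies $\int_1^\infty r^{-2}h(r)\,\mathrm dr<\infty$. Put
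$$\tilde h(r)=c\Big[\sqrt r+2\int_1^\infty \frac{h(rs)}{s^3}\,\mathrm ds\Big]=cr^2\Big[r^{-3/2}+2\int_r^\infty \frac{h(s)}{s^3}\,\mathrm ds\Big],$$
with $c$ chosen so that $\tilde h(1)=1$. The first expression shows that $\tilde h$ is strictly increasing, unbounded and at least $ch$. The second shows that $\tilde h(r)/r^2$ is continuous, decreasing and, by Fubini's theorem, integrable.

Let $Q=\tilde h^{-1}$. Then $H/Q(H)^2$ is decreasing, and
$$\int_1^\infty\frac{\mathrm dH}{Q(H)}=\int_1^\infty\frac{\tilde h(r)-1}{r^2}\,\mathrm dr<\infty,\qquad \log P_m(2Q(H))\le\frac{H}{c\,\lambda(Q(H))}.\qquad∎$$

Fix a smooth probability density $\chi$ with compact support in $(0,1)$. For $H\ge1$, define
$$\begin{aligned}
R_i(H)&=P_i(2Q(H+i)),&&2\le i\le n+1,\\
k_1(H)&=H^{-1/4}Q(H),\\
k_i(H)&=P_{i+1}(2Q(H+i))^{1/2},&&2\le i\le n,\\
K_i(H)&=\int_0^1k_i(H+s)\chi(s)\,\mathrm ds,&&1\le i\le n.
\end{aligned}\tag{5}$$
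All these functions are nondecreasing and unbounded, and the $K_i$ are smooth. From (3)–(5),
$$\sqrt H\le R_2(H),\qquad R_i\le\rho_i(R_i)\le R_{i+1},\qquad \log R_m(H)=o(H),\tag{6}$$
$$k_i(H)\le K_i(H)\le k_i(H+1)\le R_{i+1}(H),\qquad |K_i'|+|K_i''|\le CR_{i+1}.\tag{7}$$
For $i\ge2$ we have $k_i(H)=\rho_i(R_i(H))^{A(2Q(H+i))/2}$. Hence
$$K_i(H)/\rho_i(R_i(H))^b\to\infty\quad(H\to\infty)\qquad\text{for every }b>0.\tag{8}$$

The first gain has no such margin, because any enlargement of $Q$ could violate (4). A change of the first coordinate supplies the margin instead.

**Lemma 3.** *There is a smooth, even, bounded function $\ell>0$ with $|\ell'|\le\ell$ such that $X(z)=\int_0^z\ell$ maps $\mathbb R$ onto $\mathbb R$ and, for every $b>0$,*
$$\sup_{z^4\le H-1}\frac{\rho_1^b(|X(z)|)\,(1+z^2)}{\ell(z)}=o(k_1(H))\qquad(H\to\infty).\tag{9}$$

*Proof.* Let $w(z)=(1+z^2)/k_1(1+z^4)$. For $z\ge1$ we have $w(z)\le4z^3/Q(1+z^4)$, so $w$ is integrable by (4). Choose a nondecreasing unbounded $\Lambda\ge1$ with $\int_1^\infty\Lambda w<\infty$, and put
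$$S(z,s)=\operatorname{sech}(z-s)+\operatorname{sech}(z+s),\qquad \ell_0(z)=\int_1^\infty S(z,s)\Lambda(s)w(s)\,\mathrm ds .$$
Then $M=\int_0^\infty\ell_0$ is finite. For $z\ge2$ and $s\in[z-1,z]$ we have $w(s)\ge w(z)/4$. Therefore $\ell_0(z)/w(z)\ge\frac14\operatorname{sech}(1)\Lambda(z-1)\to\infty$.

Choose $s_1\ge2$ and $s_{j+1}\ge s_j+1$ so that $\ell_0/w\ge\rho_1(M+4+\pi j)^j$ on $[s_j,\infty)$ for every $j$. Set
$$\ell(z)=\ell_0(z)+\sum_{j\ge1}S(z,s_j).$$
This function is smooth, even and bounded. It satisfies $|\ell'|\le\ell$ because $|\operatorname{sech}'|\le\operatorname{sech}$.

The integral of $S(\cdot,s_j)$ over $[0,z]$ is at most $\min\{\pi,2e^{z-s_j}\}$, and it tends to $\pi$ as $z\to\infty$. Thus $X$ is onto, and $X\le M+4+\pi j$ on $[s_j,s_{j+1})$. On this interval $\rho_1^b(X)w/\ell\le2^{b-j}$ when $j\ge b$. So the quotient in (9) is $o(k_1(1+z^4))$ as $|z|\to\infty$. The quotient is locally bounded and $k_1$ increases to infinity, which gives (9). ∎

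### 2.3. The cost of preventing explosion

Let $d\ge2$ be an integer, let $q=2d-1$, and let $\omega$ be scalar. Let $v$ be progressively measurable with almost surely integrable paths on $[0,T]$. Suppose that $\xi$ is a continuous real-valued solution on $[0,T]$ of
$$\mathrm d\xi=\big(v+\tfrac d2\xi^{q}\big)\mathrm dt+\xi^d\,\mathrm d\omega\tag{10}$$
with deterministic initial value. For an increasing homeomorphism $h$ of $[0,\infty)$, put
$$J=E\int_0^T|v|\,e^{h(|v|)}\,\mathrm dt .$$

**Lemma 4.** *Let $r>0$, $r\ge|\xi(0)|$, $0\le T'<T$ and $\beta=r/(T-T')$. If $\eta_0\ge0$ satisfies*
$$\int_0^\infty\frac{(h(s)-\eta_0)^+}{(s+\beta)^2}\,\mathrm ds>16r^{-q},\tag{11}$$
*then*
$$P\Big\{\max_{t\le T'}|\xi(t)|\ge r\Big\}\le\frac{4(d-1)}{r}\,e^{-\eta_0}J.\tag{12}$$
*In particular, $J=\infty$ if $\xi(0)\ne0$ and $\int_1^\infty s^{-2}h(s)\,\mathrm ds=\infty$.*

*Proof.* Put $Y_0=r^{1-d}/(d-1)$. By Fubini's theorem, the integral in (11) equals $\int_{\eta_0}^\infty(h^{-1}(\eta)+\beta)^{-1}\mathrm d\eta$. Separation of variables then shows that
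$$\eta'(s)=8r^{-d}\big(h^{-1}(\eta(s))+\beta\big),\qquad\eta(0)=\eta_0,$$
has a finite increasing solution on $[0,2Y_0]$. Define the $C^2$ function $G(s)=\int_0^se^{\eta(\varsigma)}\mathrm d\varsigma$.

Let $\tau_0$ be the first time at which $|\xi|=r$, and work on the event $\mathcal E=\{\tau_0\le T'\}$. While $\xi\ne0$, Itô's formula for $Y=|\xi|^{1-d}/(d-1)$ gives
$$\mathrm dY=-\operatorname{sgn}(\xi)|\xi|^{-d}v\,\mathrm dt-\operatorname{sgn}(\xi)^{d+1}\mathrm d\omega .$$
Put
$$Z(t)=2Y_0-Y(t)-\frac{2Y_0(t-\tau_0)}{T-T'},$$
so that $Z(\tau_0)=Y_0$. Let $\tau_1$ be the first zero of $Z$ after $\tau_0$. Since $Y\to\infty$ as $\xi\to0$, the process $\xi$ does not vanish on $[\tau_0,\tau_1]$. Since $\xi$ does not explode, $Y>0$, and hence $\tau_1<\tau_0+T-T'\le T$.

On $[\tau_0,\tau_1]$ we have $0\le Z\le2Y_0$ and $Y\le2Y_0$, so $|\xi|^{-d}\le4r^{-d}$. Thus $Z$ has unit diffusion and drift at least $-4r^{-d}(|v|+\beta)$. With $\eta=\eta(Z)$, the drift of $G(Z)$ is therefore at least
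$$4r^{-d}e^{\eta}\big(h^{-1}(\eta)-|v|\big)\ge-4r^{-d}|v|e^{h(|v|)}.$$
The last inequality holds because its left side is negative only if $\eta<h(|v|)$.

The stochastic integral in $G(Z)$ has a bounded integrand. Integrating from $\tau_0$ to $\tau_1$ on $\mathcal E$ and taking expectations gives $G(Y_0)P(\mathcal E)\le4r^{-d}J$. Since $G(Y_0)\ge Y_0e^{\eta_0}$, (12) follows.

For the last assertion, take $r=|\xi(0)|$ and $T'=0$. The probability in (12) is then one, and (11) holds for every $\eta_0$. ∎

## 3. Adaptive control design and stability analysis

### 3.1. Backstepping design

Assume $(C_m)$, and let the plant belong to $\Sigma$. The error coordinates and intermediate laws are defined recursively by
$$z_1=X^{-1}(x_1),\quad H_i=\hat\theta+\sum_{j\le i}z_j^4,\quad \alpha_i=-K_i(H_i)z_i,\quad z_{i+1}=x_{i+1}-\alpha_i .\tag{13}$$
With $U=\sum_{i\le n}z_i^4$ and $\psi=1-e^{-U}$, the control and adaptive laws are
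$$u=\alpha_n,\qquad \dot{\hat\theta}=\gamma e^{-\hat\theta}\psi,\qquad\hat\theta(0)\ge1,\quad\gamma\in\{0,1\}.\tag{14}$$
Thus $z_{n+1}=0$, $H_{n+1}=H_n$ and $0\le\dot{\hat\theta}\le1$. The controller is smooth and independent of $a$, and it is static when $\gamma=0$. For fixed $\hat\theta$, the map $x\mapsto z$ is a diffeomorphism of $\mathbb R^n$ that fixes the origin.

We first compare $x$ with $z$. Boundedness of $\ell$ gives $|x_1|\le C|z_1|$. By (5) and (7),
$$|\alpha_1|\le Q(H_1+1)\le\tfrac12R_2(H_1),\qquad|\alpha_j|\le H_j^{1/4}R_{j+1}(H_j)^{1/2}\quad(j\ge2).$$
Moreover $H^{1/4}\le R_2(H)^{1/2}$, and $R_i(H)\ge H$ for $i\ge3$ and large $H$. It follows that $|\bar x_i|\le(\frac12+o(1))R_i(H_i)$ as $H_i\to\infty$. Together with (7), this gives, for $2\le i\le n+1$,
$$|\bar x_i|\le R_i(H_i)\ \text{ for large }H_i,\qquad |\bar x_i|\le CR_i(H_i)|\bar z_i|\ \text{ always}.\tag{15}$$

Write $\mathrm dz_i=D_i\,\mathrm dt+\sigma_i^T\mathrm d\omega$, $y_i=\delta+|\bar z_i|$ and $y=y_n$. The Lyapunov function is $V=e^U-1$. By Itô's formula and the Cauchy–Schwarz inequality,
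$$LV\le e^U\sum_{i=1}^n\Upsilon_i,\qquad \Upsilon_i=4z_i^3D_i+(6z_i^2+8nz_i^6)|\sigma_i|^2.\tag{16}$$
Let $\varepsilon=1/(8n^2)$. The steps below show that, for a sufficiently large $\theta^*=\theta^*(a)$,
$$\Upsilon_i\le-2z_i^4+\varepsilon y^4+Cz_i^4\,\mathbf 1_{\{H_i<\theta^*\}},\tag{17}$$
$$|D_i|+|\sigma_i|\le CR_{i+1}(H_i)^N\,y_{i+1}.\tag{18}$$

**Step 1.** Write $\ell=\ell(z_1)$ and $\rho=\rho_1(|x_1|)$. Then
$$D_1=\frac{g_1(z_2-K_1z_1)+f_1}{\ell}-\frac{\ell'|\phi_1|^2}{2\ell^3},\qquad\sigma_1=\frac{\phi_1}{\ell}.$$
Assumption 1 gives $|f_1|+|\phi_1|\le C\rho^ay_1$ and $|\phi_1|\le\rho^{a+1}$. Since $\rho^a/\ell$ is bounded away from zero, Young's inequality yields
$$\frac{4|z_1|^3|g_1z_2+f_1|}{\ell}\le\frac\varepsilon2y^4+\frac{C\rho^{2a}z_1^4}{\ell^2}.$$

Because $|\ell'|\le\ell$, the terms of $\Upsilon_1$ that contain $\phi_1$ total at most $C(z_1^2+z_1^6)|\phi_1|^2/\ell^2$. For $|z_1|\ge1$, this is at most $C\rho^{2a+2}z_1^6/\ell^2$. For $|z_1|\le1$, it is at most $Cz_1^2y^2\le\frac\varepsilon2y^4+Cz_1^4$. Using $g_1\ge\rho^{-a}$, we obtain
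$$\Upsilon_1+2z_1^4\le\varepsilon y^4+\frac{z_1^4}{\rho^a\ell}\Big[-4K_1(H_1)+\frac{C\rho^{3a+2}(1+z_1^2)}{\ell}\Big].$$
Since $z_1^4\le H_1-1$ and $K_1\ge k_1$, Lemma 3 makes the bracket negative for large $H_1$. For bounded $H_1$, the coefficient of $z_1^4$ is bounded. This proves (17) for $i=1$.

Lemma 3 also gives $\rho/\ell\le Ck_1(H_1)$. Hence both $\rho$ and $1/\ell$ are at most $CR_2(H_1)$, which proves (18) for $i=1$.

**Step $i$ $(2\le i<n)$.** Suppose that (18) holds for all indices $j<i$, and put $B=\rho_i(R_i(H_i))$. By (6),
$$R_{j+1}(H_j)\le B\ \ (j<i),\qquad z_i^4\le B^2,\qquad y_i\le CB .$$
By (15), $\rho_i(|\bar x_i|)\le B$ for large $H_i$, and $\rho_i(|\bar x_i|)$ is bounded for bounded $H_i$. So $\rho_i(|\bar x_i|)\le CB$ everywhere. Consequently,
$$cB^{-a}\le g_i\le CB^a,\qquad|f_i|+|\phi_i|\le CB^{a+1}y_i .$$

Regard $\alpha_{i-1}$ as a function of $(\bar z_{i-1},\hat\theta)$. Itô's formula gives $D_i=g_i(z_{i+1}-K_iz_i)+b_i$, where
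$$b_i=f_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial z_j}D_j-\frac12\sum_{j,k<i}\frac{\partial^2\alpha_{i-1}}{\partial z_j\partial z_k}\sigma_j^T\sigma_k-\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\dot{\hat\theta},$$
$$\sigma_i=\phi_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial z_j}\sigma_j .$$
By (7), the $z$-derivatives here are bounded by $CB^N$, and $|\partial\alpha_{i-1}/\partial\hat\theta|\le CB|z_{i-1}|$. The induction hypothesis and $y_i^2\le CBy_i$ now give
$$|b_i|+|\sigma_i|\le CB^Ny_i .$$
Both $B$ and $K_i(H_i)$ are at most $R_{i+1}(H_i)$, so (18) follows.

Furthermore,
$$\Upsilon_i\le-4g_iK_iz_i^4+CB^N\big(|z_i|^3y+z_i^2y^2\big).$$
By Young's inequality,
$$\Upsilon_i+2z_i^4\le\varepsilon y^4+z_i^4\big[-cB^{-a}K_i(H_i)+CB^{2N}\big].$$
The bracket is negative for large $H_i$ by (8), and it is bounded for bounded $H_i$. This proves (17).

**Step $n$.** The same calculation applies with $z_{n+1}=0$. For $n=1$, this is Step 1. Thus (17) holds for every $i$.

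We have $y^4\le8\delta+8nU$. Also, $H_i<\theta^*$ implies $\hat\theta<\theta^*$ and $z_i^4\le\min\{U,\theta^*\}\le C\psi$. Summing (17) in (16) gives
$$LV\le e^U(-U+C_0\Xi),\qquad\Xi=\delta+\psi\mathbf 1_{\{\hat\theta<\theta^*\}}\le2 .$$
If $U\ge2C_0+1$, the right side is at most $-V$. Otherwise, use $Ue^U\ge V$ and $e^U\le e^{2C_0+1}$. In both cases,
$$LV\le-V+C_1\big(\delta+\psi\mathbf 1_{\{\hat\theta<\theta^*\}}\big).\tag{19}$$

Finally, (15) and $\log R_m(H)=o(H)$ give, for every $p>0$,
$$|\bar x_m|^p\le C_pU^{p/4}e^{(\hat\theta+U)/8}\le C_p'e^{(\hat\theta+U)/4}.\tag{20}$$
This is the step at which $(C_m)$ turns a bound on the errors into a bound on the physical signals.

**Theorem 1.** *Assume $(C_m)$. For every plant in $\Sigma$ and every initial state, the closed loop (1), (13), (14) has a unique strong solution on $[0,\infty)$. Moreover:*

*(I) If $\gamma=0$, then $\sup_{t\ge0}E|\bar x_m(t)|^p<\infty$ for every $p>0$.*

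*(II) If the plant is in $\Sigma_0$ and $\gamma=1$, then almost surely $x(t)\to0$, $u(t)\to0$, and $\hat\theta(t)$ has a finite limit. For every $p>0$,*
$$E\sup_{t\ge0}|\bar x_m(t)|^p<\infty,\qquad \lim_{t\to\infty}E|\bar x_m(t)|^p=0 .$$

*(III) If the plant is in $\Sigma_0$, $\gamma=0$ and $\hat\theta\ge\theta^*(a)$, then the origin is globally asymptotically stable in probability. For every $p\ge4$, $E|\bar x_m(t)|^p\le C_{p,\hat\theta}V(0)e^{-t}$, where $V(0)$ is the initial value of $V$.*

*Proof.* The closed-loop coefficients are locally Lipschitz, and $\hat\theta(t)\le\hat\theta(0)+t$. For bounded $\hat\theta$, the function $V$ is radially unbounded in $x$, and $LV\le2C_1$. Stopping at the level sets of $V$ therefore excludes explosion.

(I) By (19), localization and Fatou's lemma, $EV(t)\le e^{-t}V(0)+2C_1$. Since $\hat\theta$ is constant, (20) gives the claim.

(II) Since $\frac{\mathrm d}{\mathrm dt}e^{\hat\theta}=\psi$, inequality (19) shows that
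$$W(t)=V(t)+C_1\big(e^{\theta^*}-e^{\hat\theta(t)}\big)^++\int_0^tV(s)\,\mathrm ds$$
is a nonnegative local supermartingale, hence a supermartingale. It converges almost surely, and $E\int_0^\infty V\,\mathrm dt\le W(0)$. The last two summands of $W$ are monotone with finite limits. So $V$ converges, and integrability forces its limit to be zero.

Since $\psi\le V$, we have $Ee^{\hat\theta(\infty)}\le e^{\hat\theta(0)}+W(0)$. Thus $\hat\theta$ has a finite limit, and $z\to0$ implies $x\to0$ and $u\to0$.

The maximal inequality $P\{\sup_tV>s\}\le W(0)/s$ gives $E\sup_te^{U/2}<\infty$. By (20) and the Cauchy–Schwarz inequality, $E\sup_t|\bar x_m|^p<\infty$. Dominated convergence completes (II).

(III) Here $LV\le-V$, so $e^tV$ is a nonnegative supermartingale. Its maximal inequality gives stability in probability, and its convergence gives $x\to0$ almost surely. For $p\ge4$, the first inequality in (20) gives $|\bar x_m|^p\le C_{p,\hat\theta}V$. ∎

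### 3.2. Necessity of the integral condition

Suppose that the integral in $(C_m)$ diverges for some $a$. Then $m\ge3$. For $2\le i\le n$, let $F_i$ be the odd function with
$$F_i'(r)=\int_0^1\rho_i^a\big((r-1-s)^+\big)\chi(s)\,\mathrm ds,\qquad r\ge0 .$$
This derivative is smooth, nondecreasing and constant on $[0,1]$. So $F_i$ is smooth on $\mathbb R$ and convex on $[0,\infty)$. From $2\le\rho_i^a((r-2)^+)\le F_i'(r)\le\rho_i^a(r)$ we get, for $r\ge0$,
$$r\le F_i(r)\le r\rho_i^a(r),\qquad F_i(r+3)\ge\rho_i^a(r)+3 .$$
Hence the following plant, with scalar noise, belongs to $\Sigma_0$:
$$\begin{aligned}
\mathrm dx_1&=(x_2+x_1^3)\,\mathrm dt+x_1^2\,\mathrm d\omega,\\
\mathrm dx_i&=(x_{i+1}-F_i(x_i))\,\mathrm dt,\qquad2\le i\le n .
\end{aligned}\tag{21}$$

Put $\Phi_m(r)=r$ and $\Phi_i=\Phi_{i+1}\circ F_i$ for $2\le i<m$. These functions are increasing and convex on $[0,\infty)$ and vanish at zero. They satisfy $\Phi_2(r)\ge r$ and $\Phi_2(r+3)\ge\Theta_a(r)$.

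Take any admissible input. For $2\le i<m$, the path $x_i$ is absolutely continuous, and $x_{i+1}=F_i(x_i)+\dot x_i$ almost everywhere. The number $\Gamma_i(s)=\operatorname{sgn}(s)\Phi_{i+1}'(F_i(|s|))$ is a subgradient of $\Phi_{i+1}(|\cdot|)$ at $F_i(s)$. Therefore
$$\Phi_{i+1}(|x_{i+1}|)\ge\Phi_i(|x_i|)+\Gamma_i(x_i)\dot x_i .$$
The primitive $\int_0^s\Gamma_i$ is nonnegative for all real $s$. So the time integral of the last term is at least $-\int_0^{x_i(0)}\Gamma_i$. Integrating and summing over $i$ yields the pathwise inequality
$$\int_0^T|x_m|\,\mathrm dt\ge\int_0^T\Phi_2(|x_2|)\,\mathrm dt-C(x(0)).\tag{22}$$

Now let $h(s)=\log\big(1+\Phi_2(s)/(1+s)\big)$. This function is continuous and vanishes at zero. It is strictly increasing because $\Phi_2(s)/s$ is nondecreasing. The bound $\Phi_2(r+3)\ge\Theta_a(r)$ gives $\int_1^\infty s^{-2}h(s)\,\mathrm ds=\infty$, so $h$ is also unbounded. Moreover, $se^{h(s)}\le2\Phi_2(s)$.

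The first equation of (21) is (10) with $d=2$ and $v=x_2$. If $x_1(0)\ne0$, Lemma 4 shows that the right side of (22) has infinite expectation. Together with Theorem 1, this proves the following result.

**Theorem 2.** *Fix the envelopes and $2\le m\le n+1$. If $(C_m)$ fails, then the smooth plant (21) in $\Sigma_0$ satisfies*
$$\int_0^TE|x_m(t)|\,\mathrm dt=\infty$$
*for every $T>0$, every initial state with $x_1(0)\ne0$ and every admissible input. Consequently, the following statements are equivalent.*

*(I) Condition $(C_m)$ holds.*

*(II) One smooth static feedback gives $\sup_tE|\bar x_m(t)|^p<\infty$ for all $p>0$, all plants in $\Sigma$ and all initial states.*

*(III) One smooth controller with a single adaptive parameter has the properties in Theorem 1(II) for all plants in $\Sigma_0$ and all initial states.*

*(IV) For each smooth time-invariant plant in $\Sigma_0$, some admissible input gives $\int_0^TE|x_m|\,\mathrm dt<\infty$ for some $T>0$ and some initial state with $x_1(0)\ne0$.*

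**Remark 2.** The criterion concerns classes. A particular plant may have bounded moments even though its envelopes violate $(C_m)$. The negative statement excludes bounded moments of every order $p\ge1$, and nothing is claimed for $p<1$.

### 3.3. Optimal tails for polynomial plants

Polynomial envelopes satisfy $(C_m)$ for every $m$. For such plants one can ask how light the tails can be made.

**Assumption 2.** For a known integer $d\ge2$, with $q=2d-1$, and an unknown $a\ge1$,
$$a^{-1}\le g_i\le a,\qquad|f_i|\le a(1+|\bar x_i|)^q,\qquad|\phi_i|\le a(1+|\bar x_i|)^d .$$

Define $\kappa_1=0$ and $\kappa_{i+1}=1+q\kappa_i$. Thus $\kappa_m=(q^{m-1}-1)/(q-1)$.

**Upper bound.** For $\varepsilon>0$, put
$$\mu_1=2\varepsilon,\qquad\mu_{i+1}=1+q\mu_i+2\varepsilon,\qquad\nu_i=\mu_i-\varepsilon .$$
Then $\mu_i\to\kappa_i$ as $\varepsilon\to0$. With $\langle z\rangle=(1+z^2)^{1/2}$, use the smooth static feedback
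$$z_1=x_1,\quad\alpha_i=-z_i\langle z_i\rangle^{\mu_{i+1}/\nu_i-1},\quad z_{i+1}=x_{i+1}-\alpha_i,\quad u=\alpha_n.\tag{23}$$
Let $h_i=\langle z_i\rangle^{1/\nu_i}$ and $H=\max_{i\le n}h_i\ge1$. Primes denote derivatives in $z_i$. We have
$$|z_i|\le H^{\nu_i},\qquad|\alpha_i|+|\alpha_i'|+|\alpha_i''|\le CH^{\mu_{i+1}},\qquad|\bar x_i|\le CH^{\mu_i}.$$

Itô's formula gives $\mathrm dz_i=(g_i\alpha_i+b_i)\mathrm dt+\sigma_i^T\mathrm d\omega$, where
$$b_i=g_iz_{i+1}+f_i-\alpha_{i-1}'(g_{i-1}\alpha_{i-1}+b_{i-1})-\tfrac12\alpha_{i-1}''|\sigma_{i-1}|^2,\qquad\sigma_i=\phi_i-\alpha_{i-1}'\sigma_{i-1}.$$
Terms with index zero are absent. We claim that
$$|b_i|\le CH^{\mu_{i+1}-\varepsilon},\qquad|\sigma_i|\le CH^{d\mu_i}.\tag{24}$$
By induction and $d\mu_{i-1}\le\mu_i$, the four terms of $b_i$ have exponents at most $\mu_{i+1}-\varepsilon$, $q\mu_i$, $2\mu_i$ and $3\mu_i$. The two terms of $\sigma_i$ have exponents at most $d\mu_i$ and $2\mu_i$. Since $d\ge2$ and $q\ge3$, (24) follows.

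Next,
$$Le^{h_i}=e^{h_i}\Big[h_i'(g_i\alpha_i+b_i)+\tfrac12\big(h_i''+h_i'^2\big)|\sigma_i|^2\Big].$$
Suppose that $H$ is large and $h_i\ge H/2$. Then $|z_i|\asymp H^{\nu_i}$, $|h_i'|\asymp H^{1-\nu_i}$ and $|h_i''|\le CH^{1-2\nu_i}$. Put $s_i=1-\nu_i+\mu_{i+1}>0$. We have $g_ih_i'\alpha_i\le-cH^{s_i}$. The other terms in the bracket are $O(H^{s_i-\varepsilon})$, by (24) and the identity
$$2-2\nu_i+2d\mu_i=s_i-\varepsilon .$$
Thus the bracket is at most $-2n$ for large $H$.

If $h_i<H/2$, then $Le^{h_i}\le CH^Ne^{H/2}$. At least one index has $h_i=H$. So $W=\sum_ie^{h_i}$ satisfies
$$LW\le-2ne^H+CH^Ne^{H/2}\le-W$$
for large $H$, and $LW\le-W+C$ everywhere. The solution is therefore global, and $\sup_tEe^{H(t)}<\infty$. Since $|x_m|\le CH^{\mu_m}$, it follows that $\sup_tE\exp(|x_m|^b)<\infty$ whenever $0<b<1/\mu_m$.

**Lower bound.** The polynomial plant
$$\mathrm dx_i=\big(x_{i+1}+\tfrac d2x_i^{q}\big)\mathrm dt+x_i^d\,\mathrm d\omega,\qquad1\le i\le n,\tag{25}$$
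satisfies Assumption 2. Fix an initial state with $x_1(0)\ne0$ and an admissible input. We show by induction on $m=2,\dots,n+1$ that
$$E\int_0^T\exp\big(c|x_m|^{1/\kappa_m}\big)\mathrm dt=\infty\qquad\text{for all }c,T>0.\tag{26}$$
For $m=2$ we have $\kappa_2=1$. The last assertion of Lemma 4 applies with $h(s)=cs/2$, and $se^{h(s)}\le Ce^{cs}$ gives (26).

Assume (26) for some $m\le n$, and suppose that it fails for $m+1$ with some $c,T$. Put $\kappa=\kappa_{m+1}>1$ and $h(s)=\frac c2s^{1/\kappa}$. Apply Lemma 4 with $\xi=x_m$, $v=x_{m+1}$ and $T'=T/2$. Then $J<\infty$ and $\beta=2r/T$.

For $s_0\ge\beta$ and $\eta_0=h(s_0)$, the part of the integral in (11) over $[2s_0,\infty)$ is at least
$$\frac{h(2s_0)-h(s_0)}{3s_0}=c_1s_0^{1/\kappa-1}.$$
Choose $s_0$ so that this equals $17r^{-q}$. Then $s_0$ is a constant multiple of $r^{q\kappa/(\kappa-1)}$, so $s_0\ge\beta$ for large $r$. Also $\eta_0=c_2r^{q/(\kappa-1)}=c_2r^{1/\kappa_m}$. By (12),
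$$P\Big\{\max_{t\le T/2}|x_m(t)|\ge r\Big\}\le C\exp\big(-c_2r^{1/\kappa_m}\big)$$
for large $r$. This contradicts (26) for $m$ with the constants $c_2/2$ and $T/2$, and completes the induction.

The two bounds give the following theorem.

**Theorem 3.** *Let $d\ge2$ be an integer, $q=2d-1$ and $\kappa_m=(q^{m-1}-1)/(q-1)$.*

*(I) For every $\zeta>0$ there is $\varepsilon>0$ such that the feedback (23) gives*
$$\sup_{t\ge0}E\exp\big(|x_m(t)|^{1/(\kappa_m+\zeta)}\big)<\infty,\qquad1\le m\le n+1,$$
*for every plant satisfying Assumption 2 and every initial state.*

*(II) For the plant (25) with $x_1(0)\ne0$, every admissible input satisfies (26) for $2\le m\le n+1$.*

## 4. Example studies

**Example 1.** Consider the analytic plant
$$\begin{aligned}
\mathrm dx_1&=(x_2+x_1^3)\,\mathrm dt+x_1^2\,\mathrm d\omega,\\
\mathrm dx_2&=(x_3-\sinh x_2)\,\mathrm dt,\\
\mathrm dx_3&=u\,\mathrm dt .
\end{aligned}$$
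Theorem 1(III) with $m=2$ makes it globally asymptotically stable in probability, and $E\sum_iz_i^4$ decays exponentially. However, the argument of Section 3.2 applies with $m=3$ and $\Phi_2=\sinh$. Every admissible input gives $\int_0^TE|x_3|\,\mathrm dt=\infty$, however small $T>0$ and $x_1(0)\ne0$ are.

Thus a moment bound on the backstepping errors does not imply one on the state. No design can guarantee mean-square boundedness of the state for all smooth strict-feedback plants, even semi-globally or locally. Order three is the lowest at which this occurs, because $(C_2)$ always holds.

**Example 2.** Let $\rho_2=\dots=\rho_n=\rho$, with $\rho_1$ arbitrary. The table lists the orders $n\ge2$ for which bounded moments can be guaranteed over the class.

| $\rho(r)$ for large $r$ | State | State and input |
|---|---|---|
| $r^k$ or $\exp(\log^kr)$, $k>1$ | all $n$ | all $n$ |
| $\exp(r^b)$, $0<b<1$ | $n\le3$ | $n=2$ |
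| $\exp(r/\log^br)$, $b>1$ | $n\le3$ | $n=2$ |
| $\exp(r/\log r)$ or $e^r$ | $n=2$ | none |

In the first row, $\log\Theta_a$ is bounded by a power of $\log r$. In the other rows, $(C_3)$ is the convergence of $\int^\infty r^{-2}\log\rho(r)\,\mathrm dr$, and $(C_4)$ fails because $\log\rho(\rho(r))\ge r$ for large $r$.

**Example 3.** Under Assumption 2 with quadratic diffusions and cubic drifts, the critical tail exponent of the input is $2/(3^n-1)$. For $n=1,2,3,4$ it equals $1$, $1/4$, $1/13$ and $1/40$.

## 5. Conclusion

An exact condition has been obtained for moment stabilization of classes of stochastic strict-feedback systems with known control directions and known growth envelopes. When the logarithmic integrals of the composed envelopes converge, one smooth controller bounds all moments throughout the class. If the drift and diffusion vanish at the origin, one adaptive parameter also gives almost sure regulation and convergence of all moments. When one of the integrals diverges, even a known plant in the class can have an infinite time-integrated first moment under every admissible input. For the polynomial classes of Assumption 2, the same lower-bound method and a matching static feedback determine the optimal tail exponents.
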